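\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hw}{\mathcal{H}_{w}}
\newcommand{\Hb}{\mathcal{H}_{b}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eff}{\varphi_{\text{eff1}}}
\begin{document}

\title{On the Efficiency Bound of Regression Models for Between-subject
Attributes: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Functional response models (FRM) regress an outcome defined on a pair of
subjects on the covariates of that pair. Liu, Lin, Chen, Zhang and Tu (2022)
state that the efficient influence function for disjoint pairs remains
efficient when all pairs are used. They conclude that U-statistics-based
generalized estimating equations (UGEE) with the correct conditional variance
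attain the semiparametric efficiency bound. We prove the first statement by a
single projection, for every model of i.i.d.\ subjects that admits a regular
asymptotically linear estimator. The conclusion about UGEE, however, is false.
For a squared-distance response, an unbiased regular estimator has half the
asymptotic variance of UGEE, and the ratio is unbounded over the model. As a
replacement, we find the bound and a necessary and sufficient condition for UGEE
to attain it, assuming bounded responses, a smooth mean, categorical covariates
and a nonsingular covariance of the cell averages.

\section{Introduction}

In a semiparametric generalized linear model, only the conditional mean of the
response is specified. When the observations are independent, generalized
estimating equations weighted by the true inverse variance are efficient
\cite{Chamberlain,Tsiatis}.

Many outcomes belong to two subjects at once. Examples are the distance between
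two microbiome profiles and the comparison behind the Mann--Whitney test.
Functional response models (FRM) specify the conditional mean of such
between-subject attributes. They are fitted by U-statistics-based generalized
estimating equations (UGEE) \cite{KT}, which sum over all pairs.

Several authors have studied efficiency for pairwise data. Thas et al.\
\cite{Thas} introduced probabilistic index models, and Vermeulen et al.\
\cite{Vermeulen} used a Hoeffding decomposition to identify a locally efficient
estimator for them. In the unrestricted model U-statistics are known to be
efficient; see Dette and Han \cite[Propositions 3.1--3.2]{DH} for a recent
account. For the general FRM, Liu et al.\ \cite{Liu} make two main assertions.
\begin{itemize}
\item[(T)] \emph{Transfer} (their Theorem 8). The influence function that is
efficient for disjoint pairs is also efficient for all pairs.
\item[(U)] \emph{Efficiency of UGEE} (their Section 7.2). With the correct
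conditional variance, UGEE has the smallest asymptotic variance among regular
asymptotically linear (RAL) estimators.
\end{itemize}

We prove (T) in full, under the i.i.d.\ sampling of subjects assumed in
\cite{Liu}. There it is reached through their Theorems 3--7, which concern two
families of nuisance tangent spaces, a dual orthogonality property and a passage
from submodels to the whole model. Our proof uses none of those results. It
applies the classical projection argument \cite{BKRW,vdV} once, after noting that
the H\'ajek projection is the adjoint of the map from subject scores to pair
scores.

We do not prove (U), the headline conclusion of \cite{Liu}, because it is false.
We give two counterexamples and locate the faulty step. We then prove a corrected
statement for bounded responses and categorical covariates, under a
nonsingularity condition. The idea that optimal weights must account for
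overlapping pairs is not ours: the closest earlier work is \cite{Vermeulen}. We
know of no earlier refutation of (U).

Section 2 sets up the FRM, and Section 3 describes the influence functions.
Section 4 proves (T). Section 5 refutes and corrects (U), Section 6 gives two
examples, and Section 7 concludes.

\section{Between-subject Functional Response Models}

\subsection{The Model}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with law $P$. For a pair
$\bi=(i_1,i_2)$, write $X_\bi=(X_{i_1},X_{i_2})$ and
$f_\bi=f(Y_{i_1},Y_{i_2})$. Inside expectations we take $\bi=(1,2)$. Given
symmetric functions $f$ and $h$, the FRM consists of the laws for which
\begin{equation}\label{frm}
E(f_\bi\mid X_\bi)=h(X_\bi;\beta)
\end{equation}
for some $\beta$ in an open subset of $\mathbb{R}^q$. We assume that $\beta$ is
identified. At the true value $\beta_0$, put
\[
\varepsilon=f_\bi-h(X_\bi;\beta_0),\qquad
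D=\frac{\partial h}{\partial\beta^\top}(X_\bi;\beta_0),\qquad
V=E(\varepsilon^2\mid X_\bi).
\]

\subsection{U-statistics and UGEE}

For a symmetric kernel $k$, let
$U_n(k)=\binom n2^{-1}\sum_{i_1<i_2}k(Z_{i_1},Z_{i_2})$. If $Ek=0$ and
$E|k|^2<\infty$, Hoeffding's theorem \cite[Theorem 12.3]{vdV} states that
\begin{equation}\label{hajek}
U_n(k)=\frac1n\sum_{i=1}^n(\M k)(Z_i)+o_p(n^{-1/2}),\qquad
(\M k)(Z_1)=2E\{k(Z_1,Z_2)\mid Z_1\}.
\end{equation}
The following conditions are used in the rest of this section and in Sections 5
and 6. They are not needed for (T).

\medskip\noindent\textbf{Condition (R).} The functions $f$ and $h$ and the first
two $\beta$-derivatives of $h$ are bounded, $V$ is bounded away from zero, and
$B=E(D^\top V^{-1}D)$ is nonsingular.\medskip

A \emph{weight} is a bounded symmetric function $A(X_\bi)\in\mathbb{R}^q$ with
$E(AD)$ nonsingular. By Taylor expansion, a consistent root $\widehat\beta$ of the
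\emph{weighted equation}
$\sum_\bi A(X_\bi)\{f_\bi-h(X_\bi;\beta)\}=0$ satisfies
\begin{equation}\label{psiA}
\widehat\beta-\beta_0=U_n(\psi_A)+o_p(n^{-1/2}),\qquad
\psi_A=\{E(AD)\}^{-1}A\varepsilon .
\end{equation}
UGEE with the correct variance corresponds to $A=D^\top V^{-1}$, which gives
$\psi_{\text{ugee}}=B^{-1}D^\top V^{-1}\varepsilon$. Assertion (U) says that no
RAL estimator improves on $\Var(\M\psi_{\text{ugee}})$.

\section{Asymptotic Linearity and Influence Functions}

In this section and the next, $\mathcal P$ is any family of laws for one subject,
and $\beta:\mathcal P\to\mathbb{R}^q$ is any parameter.

\subsection{The Hilbert Spaces}

Let $\Hw$ be the space of mean-zero functions in $L^2(P)$, and let $\Hb$ be the
space of symmetric mean-zero functions in $L^2(P\otimes P)$. Operators and
projections act coordinatewise on vectors. Besides $\M:\Hb\to\Hw$, we use the lift
$\Lf:\Hw\to\Hb$ given by
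\[
(\Lf s)(Z_1,Z_2)=s(Z_1)+s(Z_2).
\]
By symmetry and independence, for $\psi\in\Hb$ and $s\in\Hw$,
\begin{equation}\label{adj}
E(\psi\,\Lf s)=2E\{\psi\,s(Z_1)\}=E(s\,\M\psi),\qquad \M\Lf s=2s .
\end{equation}
In particular, $E(\Lf s)^2=2Es^2$.

\subsection{Parametric Submodels and Tangent Spaces}

A \emph{submodel} is a curve $P_t$ in $\mathcal P$ with $P_0=P$ and two
properties. First, its densities satisfy
$\sqrt{p_t}=\sqrt{p_0}\,(1+ts/2)+o(t)$ in $L^2$ for a \emph{score} $s\in\Hw$.
Second, $b=\frac{d}{dt}\beta(P_t)|_{t=0}$ exists. A submodel with several
parameters is represented by its lines through the truth.

Fix any collection of submodels, and let $\T\subset\Hw$ be the closed linear span
of their scores. The pair law $P_t\otimes P_t$ has score $\Lf s$ (Supplement S1).
Since $\Lf/\sqrt2$ is an isometry, the tangent space of the pair laws is the
closed subspace $\Lf\T$.

\subsection{The Two Model Classes}

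The two classes below are those of \cite{Liu}.

\medskip\noindent\textbf{Definition.} Let $\psi\in\Hb^q$. An estimator is
asymptotically linear with influence function $\psi$ in the \emph{non-overlap
class 1} if
\[
\widehat\beta-\beta_0=\frac1m\sum_{j=1}^m\psi(Z_{2j-1},Z_{2j})+o_p(m^{-1/2}),
\qquad m=\lfloor n/2\rfloor,
\]
and in the \emph{enumerated class 2} if
$\widehat\beta-\beta_0=U_n(\psi)+o_p(n^{-1/2})$. It is \emph{regular} if, along
every submodel, the limit law of $\sqrt n\{\widehat\beta-\beta(P_{t/\sqrt n})\}$
under $P_{t/\sqrt n}$ does not depend on $t$.\medskip

The asymptotic variances are $\Var(\psi)$ in class 1, on the scale $\sqrt m$, and
$\Var(\M\psi)$ in class 2, on the scale $\sqrt n$. Their traces are the squared
norms b1 and b2 of \cite{Liu}. Class 2 contains every estimator that is
asymptotically linear in the usual sense, since $U_n(\Lf\phi/2)$ is the sample
mean of $\phi$.

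\medskip\noindent\textbf{Lemma 1.} \emph{In either class, an asymptotically linear
estimator is regular if and only if its influence function belongs to}
\[
\Gamma=\{\psi\in\Hb^q:\ E(\psi\,\Lf s)=b\text{ for every submodel}\}.
\]

\noindent\textit{Proof.} Consider $N$ i.i.d.\ observations from a curve with score
$S$, and an estimator with ordinary influence function $\phi$. Local asymptotic
normality and Le Cam's third lemma \cite[Theorem 7.2 and Example 6.7]{vdV} show
that, under the parameter $t/\sqrt N$, the limit of
$\sqrt N\{\widehat\beta-\beta(P_{t/\sqrt N})\}$ is normal with mean
$t\{E(\phi S)-b\}$ and variance $\Var(\phi)$. Regularity therefore means
$E(\phi S)=b$. In class 1, $(\phi,S)=(\psi,\Lf s)$. In class 2,
$(\phi,S)=(\M\psi,s)$ by (\ref{hajek}). The two conditions agree by (\ref{adj}).
\hfill$\square$

\section{Semiparametric Efficiency Bound}

\textbf{Definition.} An element of $\Gamma$ is \emph{efficient} for a class if it
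minimizes the asymptotic variance of that class over $\Gamma$, in the positive
semidefinite order. The minimal variances are denoted by $\upsilon_1$ and
$\upsilon_2$.

\medskip\noindent\textbf{Theorem 1.} \emph{Suppose that $\Gamma$ is nonempty, as
it is whenever an RAL estimator exists. Then exactly one element $\eff$ of
$\Gamma$ has its coordinates in $\Lf\T$. It is efficient for both classes, and
$\upsilon_2=2\upsilon_1$. An element $\psi\in\Gamma$ is efficient for class 2 if
and only if $\M\psi=\M\eff$, or equivalently $\M\psi\in\T^q$.}

\medskip\noindent\textit{Proof.} By its definition, $\Gamma$ is a translate of the
orthogonal complement of $(\Lf\T)^q$. It therefore meets $(\Lf\T)^q$ in exactly
one point, $\eff=\Lf g$ with $g\in\T^q$.

Let $\psi\in\Gamma$ and $\delta=\psi-\eff$. The coordinates of $\delta$ are
orthogonal to $\Lf\T$. By (\ref{adj}), those of $\M\delta$ are orthogonal to $\T$,
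whereas $\M\eff=2g\in\T^q$. Hence
\begin{align*}
\Var(\psi)&=\Var(\eff)+\Var(\delta),\\
\Var(\M\psi)&=\Var(\M\eff)+\Var(\M\delta).
\end{align*}
So $\eff$ minimizes both variances, with $\upsilon_1=2\Var(g)$ and
$\upsilon_2=4\Var(g)$. The second minimum is attained exactly when $\M\delta=0$.
Since $\M\delta$ is the component of $\M\psi$ orthogonal to $\T$, this means
$\M\psi\in\T^q$. \hfill$\square$\medskip

Theorem 1 is (T). Indeed, any efficient $\psi_{\text{eff2}}$ for class 2 satisfies
$\M\psi_{\text{eff2}}=\M\eff$, so the two functions have the same norm b2 and the
same equivalence class. Applied to one finite-dimensional submodel, the theorem
also gives Theorem 6 of \cite{Liu}.

Two descriptions used in \cite{Liu} lead to the same objects. First, let
$S_{\text{eff1}}$ be the pair score for $\beta$ minus its projection on the
nuisance pair scores. The function
$\{E(S_{\text{eff1}}S_{\text{eff1}}^\top)\}^{-1}S_{\text{eff1}}$ lies in
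$(\Lf\T)^q$, is orthogonal to the nuisance scores, and has covariance $I_q$ with
the score for $\beta$. It therefore belongs to $\Gamma$ and equals $\eff$.

Second, the bounds are defined there as suprema over finite-dimensional submodels.
If such a submodel has tangent space $\T_0$ and $g_0$ is the projection of $g$ on
$\T_0$, its bounds are $2\Var(g_0)\le\upsilon_1$ and $4\Var(g_0)\le\upsilon_2$.
When the tangent space is the closure of the union of the submodel tangent spaces,
as in \cite{Liu}, $g_0$ can be taken arbitrarily close to $g$. The suprema are
then $\upsilon_1$ and $\upsilon_2$.

\section{The Efficiency for the FRM}

We return to the model (\ref{frm}) and admit all of its submodels.

\subsection{Scores of the FRM}

\textbf{Theorem 2.} \emph{Under (R), every submodel satisfies}
\begin{equation}\label{score}
E(\varepsilon\,\Lf s\mid X_\bi)=Db ,
\end{equation}
\emph{and $\psi_A\in\Gamma$ for every weight $A$. If $\psi\in\Gamma$ is efficient
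for class 2, then $E(\varepsilon\,\Lf\M\psi\mid X_\bi)=CD^\top$ for a constant
matrix $C$.}

\medskip\noindent\textit{Proof.} Write $E_t$ for expectation under
$P_t\otimes P_t$. For bounded $k$, Supplement S1 gives
\begin{equation}\label{deriv}
\tfrac{d}{dt}E_tk\,\big|_{t=0}=E(k\,\Lf s).
\end{equation}
For bounded symmetric $a(X_\bi)$, the model implies
\[
E_t(a\varepsilon)=E_t\bigl[a\{h(X_\bi;\beta(P_t))-h(X_\bi;\beta_0)\}\bigr].
\]
Dividing by $t$ and letting $t\to0$ gives $E(a\varepsilon\,\Lf s)=E(aD)b$. This is
(\ref{score}), because both sides of (\ref{score}) are symmetric. It follows that
$E(\psi_A\Lf s)=b$.

The linear map $s\mapsto E(\varepsilon\,\Lf s\mid X_\bi)$ is continuous in $L^2$.
By (\ref{score}), it sends $\T$ into the span of the coordinates of $D$. An
efficient $\psi$ has $\M\psi\in\T^q$ by Theorem 1, which proves the last claim.
\hfill$\square$\medskip

Inverse-variance weighting solves a different equation, namely
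$E(\varepsilon\psi\mid X_\bi)=CD^\top$. The extra factor $\Lf\M$ in Theorem 2
records the correlation between pairs that share a subject.

\subsection{UGEE Need Not Be Efficient}

Let $S_{YY}$ and $S_{XY}$ be the usual unbiased sample variance and covariance.

\medskip\noindent\textbf{Theorem 3.} \emph{Consider the FRM with $X\in\{-1,1\}$,
$Y\in[-3,3]$ and}
\[
f_\bi=\tfrac12(Y_{i_1}-Y_{i_2})^2,\qquad h(X_\bi;\beta)=\beta .
\]
\emph{Let the truth be $Y=X\xi$, where $X$ is uniform on $\{-1,1\}$ and $\xi$ is
independent of $X$ with $E\xi=0$ and $\mu_3=E\xi^3\ne0$. Put $\sigma^2=E\xi^2$ and
$\nu=\Var(\xi^2)$.}
\begin{itemize}
\item[(i)] \emph{Condition (R) holds and $V$ is constant. The UGEE estimator is
$S_{YY}$, with asymptotic variance $\nu$. No weighted equation has a smaller one.}
\item[(ii)] \emph{For every constant $\lambda$, the estimator
$S_{YY}-\lambda S_{XY}$ is unbiased throughout the model and is RAL in class 2.
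For $\lambda=\mu_3/\sigma^2$, its asymptotic variance at the truth is
$\nu-\mu_3^2/\sigma^2<\nu$.}
\end{itemize}
\emph{The ratio of the two variances equals $2$ for a suitable $\xi$, and it is
unbounded as the law of $\xi$ varies. Thus (U) is false.}

\medskip\noindent\textit{Proof.} (i) Given $X$, the variable $Y$ has mean $0$,
variance $\sigma^2$ and fourth moment $E\xi^4$. So (\ref{frm}) holds with
$\beta_0=\sigma^2$, and $V=(E\xi^4+\sigma^4)/2$ and $D=1$. Condition (R) holds with
$\beta$ ranging over a bounded interval, and UGEE gives $U_n(f)=S_{YY}$.

Normalize a weight by $EA=1$. Since
$E(\varepsilon\mid Z_1,X_2)=(\xi_1^2-\sigma^2)/2$, we have
\[
\M\psi_A=E(A\mid X_1)\,(\xi_1^2-\sigma^2).
\]
Its variance is $\nu\,E\{E(A\mid X_1)^2\}\ge\nu$, with equality for $A=1$.

(ii) Take any law in the model, and let $m_x$ and $v_x$ be the mean and variance of
$Y$ given $X=x$. Then (\ref{frm}) reads
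\[
v_x+v_{x'}+(m_x-m_{x'})^2=2\beta
\]
for all $x,x'$ of positive probability. Taking $x=x'$ gives $v_x=\beta$, and then
$m_x=m_{x'}$. Hence $\operatorname{Cov}(X,Y)=0$ throughout the model.

Now $S_{YY}-\lambda S_{XY}=U_n(k)$ for the bounded symmetric kernel
\[
k=\tfrac12(Y_1-Y_2)^2-\tfrac\lambda2(X_1-X_2)(Y_1-Y_2),
\]
whose mean is $\beta$ under every law in the model. By (\ref{deriv}),
$k-\beta_0\in\Gamma$, so the estimator is RAL by Lemma 1. At the truth,
\[
\M(k-\beta_0)=Y^2-\sigma^2-\lambda XY=\xi^2-\sigma^2-\lambda\xi .
\]
This has variance $\nu-2\lambda\mu_3+\lambda^2\sigma^2$, which proves (ii).

Finally, let $\xi$ take the values $-1,0,2$ with probabilities $2p,\,1-3p,\,p$,
where $0<p<1/3$. Then $\sigma^2=\mu_3=6p$ and $E\xi^4=18p$, so $\lambda=1$. The two
variances are
\[
18p(1-2p)\qquad\text{and}\qquad 12p(1-3p).
\]
They equal $2$ and $1$ at $p=1/6$, and their ratio tends to infinity as
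$p\uparrow1/3$. \hfill$\square$\medskip

Discreteness of the response plays no role. Adding a small independent centered
uniform variable to $\xi$ makes $f_\bi$ continuous and changes the moments
arbitrarily little.

The step that fails in \cite{Liu} is their Theorem 9. It identifies the nuisance
tangent space with all mean-zero functions $\ell(\varepsilon,X_\bi)$ satisfying
$E(\ell\varepsilon\mid X_\bi)=0$. That is the familiar space for independent pairs
whose joint law is otherwise unrestricted \cite{Tsiatis}. Here the pair law is a
product, so every score has the additive form $\Lf s$. In the setting of Theorem 3,
for instance, $X_1X_2$ belongs to the asserted space but is orthogonal to every
$\Lf s$. Theorem 1 relies on additivity, and so it cannot be applied to the
efficient influence function of the larger model.

\subsection{The Bound for Categorical Covariates}

Let $X$ take $K$ values, each with positive probability. Its unordered pairs of
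values form $K(K+1)/2$ \emph{cells}. For a cell $c$, let $I_c(X_\bi)$ be its
indicator, let $\pi_c=EI_c$, and let $h_c(\beta)$, $D_c$ and $V_c$ be the values of
$h$, $D$ and $V$ on it. Stack $h_c(\beta)$ into a vector $\mathbf h(\beta)$ and the
rows $D_c$ into a matrix $\mathbf D$, which has rank $q$ under (R). Put
\[
k_c=I_c\varepsilon/\pi_c,\qquad \mathbf k=(k_c),\qquad
\mathbf g=\M\mathbf k,\qquad \Omega=\Var(\mathbf g),\qquad
W=\operatorname{diag}(\pi_c/V_c).
\]
The vector $\widehat\theta$ of averages of $f_\bi$ over the cells satisfies
$\widehat\theta-\mathbf h(\beta_0)=U_n(\mathbf k)+o_p(n^{-1/2})$. Thus $\Omega$ is
its asymptotic variance.

\medskip\noindent\textbf{Theorem 4.} \emph{Assume (R), let $X$ be categorical as
above, and suppose that $\Omega$ is nonsingular. Put
$J=\mathbf D^\top\Omega^{-1}\mathbf D$. Then $\upsilon_2=J^{-1}$, and this bound is
attained by a one-step update of any $\sqrt n$-consistent estimator. UGEE with the
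correct variance is efficient if and only if $\Omega W\mathbf D$ and $\mathbf D$
have the same column space.}

\medskip\noindent\textit{Proof.} The function
$\psi^*=J^{-1}\mathbf D^\top\Omega^{-1}\mathbf k$ is of the form $\psi_A$, so it
lies in $\Gamma$ by Theorem 2. Also $\Var(\M\psi^*)=J^{-1}$. By Theorem 1, $\psi^*$
is efficient once we show that the coordinates of
$\mathbf D^\top\Omega^{-1}\mathbf g$ are scores.

The vector $\mathbf g$ is bounded and $E(\mathbf g\mid X)=0$. For small $u$,
therefore, $dQ_u=(1+u^\top\mathbf g)\,dP$ is a probability law with the same
distribution of $X$. By (\ref{adj}), its vector of cell means is the polynomial
\begin{align*}
\theta(u)&=\mathbf h(\beta_0)+E\bigl[\mathbf k\,\{1+u^\top\mathbf g(Z_1)\}
\{1+u^\top\mathbf g(Z_2)\}\bigr]\\
&=\mathbf h(\beta_0)+\Omega u+O(|u|^2).
\end{align*}
The inverse function theorem gives a differentiable $u(\beta)$ near $\beta_0$ with
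$u(\beta_0)=0$, derivative $\Omega^{-1}\mathbf D$ at $\beta_0$, and
$\theta(u(\beta))=\mathbf h(\beta)$. Thus $Q_{u(\beta)}$ lies in the FRM with
parameter $\beta$. Its score at $\beta_0$ is $\mathbf D^\top\Omega^{-1}\mathbf g$,
as required.

The entries of $\Omega$ are $4E\{k_c(Z_1,Z_2)k_d(Z_1,Z_3)\}$. Averaging over triples
of subjects, with $\widehat\theta$ and the cell frequencies plugged in, gives a
consistent $\widehat\Omega$. Let $\widetilde\beta$ be $\sqrt n$-consistent, let
$\widehat{\mathbf D}$ be the derivative of $\mathbf h$ at $\widetilde\beta$, and set
\[
\widehat\beta=\widetilde\beta+
(\widehat{\mathbf D}^\top\widehat\Omega^{-1}\widehat{\mathbf D})^{-1}
\widehat{\mathbf D}^\top\widehat\Omega^{-1}
\{\widehat\theta-\mathbf h(\widetilde\beta)\}.
\]
Since $\widehat\theta-\mathbf h(\widetilde\beta)=U_n(\mathbf k)-
\mathbf D(\widetilde\beta-\beta_0)+o_p(n^{-1/2})$, this estimator has influence
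function $\psi^*$.

Finally, $\psi_{\text{ugee}}=(\mathbf D^\top W\mathbf D)^{-1}\mathbf D^\top
W\mathbf k$. By Theorem 1 and the nonsingularity of $\Omega$, it is efficient
exactly when
\[
(\mathbf D^\top W\mathbf D)^{-1}\mathbf D^\top W=J^{-1}\mathbf D^\top\Omega^{-1}.
\]
This identity gives $\Omega W\mathbf D=\mathbf DC$ with the invertible matrix
$C=J^{-1}\mathbf D^\top W\mathbf D$. Conversely, $\Omega W\mathbf D=\mathbf DC$
with $C$ invertible gives $\mathbf D^\top W=C^\top\mathbf D^\top\Omega^{-1}$ and
$\mathbf D^\top W\mathbf D=C^\top J$, and the identity follows.
\hfill$\square$\medskip

The bound has the classical form of optimal moment estimation \cite{Chamberlain}.
The criterion is Kruskal's condition \cite{Kruskal} for least squares to agree with
the Gauss--Markov estimator, here in weighted form.

\section{Examples of Efficient and Inefficient UGEE}

\subsection{Saturated Group Comparisons}

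\textbf{Example 1.} Let $X$ be categorical with one free parameter per cell,
$h_c=\exp(\beta_c)$, as in the microbiome example of \cite{Liu}, and assume (R).
For bounded $s\in\Hw$ and small $t$, the law $(1+ts)\,dP$ remains in the model.
Hence $\T=\Hw$, and by Theorem 1 every RAL estimator is efficient. So (U) does hold
here, even when $\Omega$ is singular.

\subsection{Binary Responses}

\textbf{Example 2.} Let $X\in\{1,2\}$ with probabilities $p_1$ and $p_2$, let
$Y\in\{1,2,3\}$, and let $f_\bi=I(Y_{i_1}\ne Y_{i_2})$. Consider the logistic model
\[
\operatorname{logit}h=\beta_1I(X_{i_1}=X_{i_2})+\beta_2I(X_{i_1}\ne X_{i_2}).
\]
At the truth, given $X=j$, let $Y$ equal $j$ with probability $1/2$ and each other
value with probability $1/4$. The cell means are $5/8$, $5/8$ and $11/16$, so the
model holds. From $E\{f(y,Y_2)\mid X_2=l\}=3/4-I(y=l)/4$ we obtain
\begin{align*}
g_{jj}&=-\frac{I(X=j)}{2p_j}\{I(Y=j)-\tfrac12\},\\
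g_{12}&=-\sum_{j=1}^2\frac{I(X=j)}{4p_j}\{I(Y=3-j)-\tfrac14\}.
\end{align*}
These three functions are linearly independent, so $\Omega$ is nonsingular.

The functions $g_{11}$ and $g_{22}$ are uncorrelated, with variances $1/(16p_1)$
and $1/(16p_2)$. The estimator $w\widehat\theta_{11}+(1-w)\widehat\theta_{22}$ of
the within-group mean therefore has asymptotic variance
\[
\frac1{16}\Bigl\{\frac{w^2}{p_1}+\frac{(1-w)^2}{p_2}\Bigr\},
\]
which is smallest at $w=p_1$. UGEE pools the pairs, and so it uses
$w=p_1^2/(p_1^2+p_2^2)$ in the limit. For $p_1=1/4$ its variance is $28/25$ times
that of the choice $w=p_1$. The same ratio holds for $\beta_1$ by the delta method.

The choice $w=p_1$ comes from the weighted equation with
$A=(I_{11}/p_1+I_{22}/p_2,\ I_{12})^\top$. Thus (U) fails even if only weighted
equations are allowed to compete. The example also refutes the global efficiency
asserted for logistic models in \cite[Section 9.1]{Liu}.

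\section{Discussion}

For i.i.d.\ subjects, the transfer of efficiency from disjoint pairs to all pairs
follows from the two identities in (\ref{adj}). Since $\upsilon_2=2\upsilon_1$ and
$m\sim n/2$, the two classes even have the same bound per subject. The transferred
influence function is additive in the two subjects, and its H\'ajek projection is in
general not that of UGEE.

The simulations in \cite{Liu} do not conflict with our counterexamples. Each
response there is drawn given the covariates of its pair, and the reported variances
decrease like $n^{-2}$. That is the behavior of conditionally independent pair
responses, a different sampling scheme from (\ref{frm}).

One limitation is that our explicit bound needs categorical covariates and a
nonsingular $\Omega$. Otherwise Theorem 1 describes the bound only as a projection,
and Theorem 2 supplies only a necessary condition for efficiency. Theorem 3 shows
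that in the singular case no choice of weight need suffice.

\bigskip
\begin{center}\textbf{Supplemental Material}\end{center}

\noindent\textbf{S1. Differentiating the Pair Law}\medskip

Let $r_t=\sqrt{p_t}$, so that $r_t=r_0(1+ts/2)+o(t)$ in $L^2$. The $L^2$ norm of a
tensor product is the product of the norms. Hence
\[
r_t\otimes r_t=(r_0\otimes r_0)(1+t\,\Lf s/2)+o(t)\quad\text{in }L^2,
\]
which says that $P_t\otimes P_t$ has score $\Lf s$. Squaring and using the
Cauchy--Schwarz inequality gives
\[
p_t\otimes p_t=(p_0\otimes p_0)(1+t\,\Lf s)+o(t)\quad\text{in }L^1 .
\]
Integrating against a bounded function $k$ proves (\ref{deriv}).

\begin{thebibliography}{99}
\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner.
\emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins
University Press, 1993.
\bibitem{Chamberlain} G. Chamberlain. Asymptotic efficiency in estimation with
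conditional moment restrictions. \emph{J. Econometrics} 34 (1987), 305--334.
\bibitem{DH} H. Dette and F. Han. Efficient estimation of measures of functional
dependence. arXiv:2610.25421, 2026.
\bibitem{KT} J. Kowalski and X. M. Tu. \emph{Modern Applied U-Statistics}. Wiley,
2007.
\bibitem{Kruskal} W. Kruskal. When are Gauss--Markov and least squares estimators
identical? A coordinate-free approach. \emph{Ann. Math. Statist.} 39 (1968),
70--75.
\bibitem{Liu} J. Liu, T. Lin, T. Chen, X. Zhang and X. M. Tu. On semiparametric
efficiency of an emerging class of regression models for between-subject
attributes. arXiv preprint, May 2022. Theorem and section numbers refer to this
version.
\bibitem{Thas} O. Thas, J. De Neve, L. Clement and J.-P. Ottoy. Probabilistic index
models. \emph{J. R. Stat. Soc. B} 74 (2012), 623--671.
\bibitem{Tsiatis} A. A. Tsiatis. \emph{Semiparametric Theory and Missing Data}.
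Springer, 2006.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\bibitem{Vermeulen} K. Vermeulen, J. De Neve, G. Amorim, O. Thas and
S. Vansteelandt. Semiparametric estimation of probabilistic index models:
efficiency and bias. \emph{Statistica Sinica} 33 (2023), 1003--1024.
\end{thebibliography}

\end{document}
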